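\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\HH{\mathcal H}
\def\A{\mathcal A}
\def\eps{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Batch orders and large deviations in semiflows]{Arbitrary batch orders and large deviations\\ for mini-batch descent in semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mini-batch descent replaces the gradient flow of an average of convex potentials on a Hilbert space by a trajectory that follows one potential at a time. We prove that its limit depends only on the fraction of time given to each batch, and not on the order of the batches. No sum rule, variance bound, regularity or compactness is needed, only the usual condition on the effective domains. An example with two quadratic potentials shows that this condition cannot be dropped for general orders. For ergodic sampling it can be dropped, and for independent sampling errors of a fixed size are always exponentially unlikely. Under an approximation property of the potentials we identify the exponent: the trajectories satisfy a large deviation principle in the uniform norm, governed by a relative entropy. We apply the results to constrained optimization, sparse inversion, and domain decomposition of the parabolic obstacle problem, with and without overlap.
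\end{abstract}
\maketitle

\section{Introduction}

Many evolution equations are generated by a sum of terms, each much cheaper to handle than the whole. Splitting methods let these terms act in turn. Randomized versions, in which the next term is drawn by lot, came to numerical analysis from stochastic optimization. They are now used for particle systems \cite{JLL}, optimal control \cite{VZ} and domain decomposition \cite{ES}.
\smallbreak
Dom\'inguez Corella and Hern\'andez \cite{DH} studied such methods for semiflows, that is, for gradient flows of convex lower semicontinuous potentials. They considered a piecewise flow and a minimizing movement scheme, both driven by independent batches, and obtained mean-square error estimates. Their argument treats the sampled subgradient as an unbiased estimator. It therefore requires the sum rule for subdifferentials and an integrable variance along the exact trajectory. It also requires locally bounded potentials for the flow, which excludes their domain decomposition example, and a $C^1$ solution for the minimizing movement. This leaves two basic questions. What property of the sequence of batches makes the method converge? And when the method deviates from the semiflow, how does it do so, and with what probability?
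\smallbreak
This paper addresses both questions by regarding the trajectory as a function of the time given to each batch. Under the domain condition of \cite{DH}, and nothing else, the method converges uniformly in time whenever the batches are used with the right frequencies. The order may be random, adaptive or adversarial, and the mesh is arbitrary. Without the domain condition this is false, already for two densely defined quadratic potentials. It remains true if long waits between two uses of a batch are rare. Hence every stationary ergodic sampling rule works for every finite family of convex potentials whose average is proper.
\smallbreak
For the second question we allow the frequencies to depend on time and to vanish. Under an approximation property, the trajectory is a continuous function of the frequencies, from the weak-$*$ topology to the uniform norm. This yields a full large deviation principle, in which the noise may act on the principal part of a nonsmooth and degenerate parabolic equation. The approximation property is automatic in finite dimensions under the domain condition, and it holds for random domain decomposition of the obstacle problem. We do not give algebraic rates of convergence; under their stronger hypotheses, the estimates of \cite{DH} do.
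\smallbreak
The main observation is that, although the trajectories have no compactness, their components along differences of points of finite energy have bounded variation. These components cannot resonate with the switching. What may be lost in a weak limit is recorded by a scalar defect, and a regularization argument shows that the defect vanishes.
\smallbreak
We turn to earlier work. For the \emph{cyclic} order on a uniform grid, convergence without a sum rule is the theorem of Kato and Masuda \cite{KM}, which extends Kato's formula for form sums \cite{Kato}; see \cite{CM} for metric spaces. Their proof passes through the resolvent of one full cycle, so it relies on periodicity. Our convergence theorem contains the cyclic case for flows and for resolvents. For random orders, Kurtz \cite{Kurtz} proved a product formula for linear semigroups under a core condition, and Latz \cite{Latz} treated smooth potentials with Markov switching. Bianchi, Hachem and Salim \cite{BHS} studied random resolvents in finite dimensions under regularity assumptions on the domains. Recently, Pischke \cite{Pischke} proved a strong law for the flows of empirical means in spaces of nonpositive curvature, under Lipschitz-type hypotheses.
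\smallbreak
Deterministic averaging is known when the oscillating part is of lower order. See \cite{PZ} for gradient flows, and \cite{HS} for the relaxation of mixed-integer control problems. Large deviations for fast switching and for stochastic gradient descent are well understood for regular finite-dimensional dynamics \cite{FW,FGR,PS,AIMM}. We do not know of an earlier large deviation principle for switching between general subdifferential operators.
\smallbreak
Several of our tools are borrowed. Solutions defined by a variational inequality, and the proof of their uniqueness by averaging two of them, belong to the theory of parabolic inequalities; see \cite{BrezisU,BDM}. The exponential regularization in time is the one used by Landes \cite{Landes}. Testing a step with the weak limit of its starting point, as in Lemma \ref{lem:gaps}, follows \cite{KM}. The counterexample adapts the idea of Paszkiewicz, Kopeck\'a and M\"uller \cite{Pasz,KoM,KoP} of turning a vector almost without loss by long products of projections.
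\smallbreak
Section \ref{sec:main} sets up the problem and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:app} contains the applications. The counterexample is constructed in the Appendix.

\section{Formulation of the Problem and Main Results}\label{sec:main}

Fix a real separable Hilbert space $\HH$ and a time $T>0$. The batch potentials $\Phi_1,\dots,\Phi_m:\HH\to\R\cup\{+\infty\}$ are convex and lower semicontinuous, and
\[
D:=\bigcap_{j=1}^m\dom\Phi_j\neq\emptyset .
\]
Let $\Delta\subset\R^m$ be the simplex of probability vectors, with vertices $\mathsf e_1,\dots,\mathsf e_m$. For $p\in\Delta$ we write $\Phi^p:=\sum_jp_j\Phi_j$, with $0\cdot\infty=0$. We fix $\pi\in\Delta$ with positive entries and set $\Phi:=\Phi^\pi$, so that $\dom\Phi=D$. Given $u_0\in\overline D$, the function to be approximated is the solution $u$ of
\begin{align}\label{gf}
\dot u(t)\in-\partial\Phi(u(t)),\qquad u(0)=u_0 .
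\end{align}

A \emph{schedule} $\sigma$ consists of a partition $0=t_0<\dots<t_N=T$ and indices $j_1,\dots,j_N\in\{1,\dots,m\}$. Its mesh is $|\sigma|:=\max_k(t_k-t_{k-1})$, and it is \emph{uniform} if $t_k=kT/N$. Let $P_j$ be the projection onto $\overline{\dom\Phi_j}$, and let $S_j$ be the semiflow of $\Phi_j$. Starting from $v_\sigma(0)=u_0$, we define $v_\sigma$ on $(t_{k-1},t_k]$ by one of the two rules
\begin{align}
v_\sigma(t)&=S_{j_k}(t-t_{k-1})P_{j_k}v_\sigma(t_{k-1}),\label{flow}\\
v_\sigma(t)&=\big(\mathrm{Id}+(t_k-t_{k-1})\partial\Phi_{j_k}\big)^{-1}v_\sigma(t_{k-1}).\label{mm}
\end{align}
These are the \emph{mini-batch descent flow} and the \emph{mini-batch minimizing movement}. Unless one of them is specified, every statement applies to both. The setting of \cite{DH} includes the condition
\begin{align}\label{D}
\dom\Phi_j\subset\overline D\qquad\forall j\in\{1,\dots,m\},\tag{D}
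\end{align}
under which the projections in \eqref{flow} have no effect. We will indicate when it is needed.

\smallbreak
Let $\A$ be the set of measurable functions $a:[0,T]\to\Delta$, identified up to null sets. We call them \emph{weights}. The distance
\[
d(a,b):=\max_{t\in[0,T]}\Big|\int_0^t\big(a(s)-b(s)\big)\,ds\Big|
\]
induces the weak-$*$ topology of $L^\infty$ and makes $\A$ compact. A weight is \emph{nondegenerate} if there is $c>0$ such that $a_j\ge c$ a.e.\ for all $j$. The weight of a schedule is $a^\sigma:=\mathsf e_{j_k}$ on $(t_{k-1},t_k]$. Thus $d(a^\sigma,\pi)$ measures how far the times given to the batches are from their nominal values.

We say that $w\in C([0,T];\HH)$ is a \emph{variational solution} with weight $a$ if $w(0)=u_0$, the function $\Phi^a(w):t\mapsto\Phi^{a(t)}(w(t))$ is integrable, and
\begin{align}\label{varsol}
\frac12\|w(t)-z\|^2+\int_s^t\Phi^a(w)\le\frac12\|w(s)-z\|^2+\int_s^t\Phi^a(z)\qquad\forall z\in D,\ 0\le s\le t\le T.
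\end{align}
This is a weak form of $\dot w\in-\partial\Phi^{a(t)}(w)$. When some weights vanish, the domain of the potential changes in a merely measurable way. For that case we use the following approximation property.

\begin{itemize}
\item[(R)] There is a convex lower semicontinuous $\Psi:\HH\to[0,+\infty]$, with $\dom\Phi_j\subset\overline{\dom\Psi}$ for all $j$, whose resolvents $R_\lambda:=(\mathrm{Id}+\lambda\partial\Psi)^{-1}$ satisfy
\begin{gather*}
\Phi(R_\lambda x)\le C_{\rho,\lambda}\big(1+|\Phi_j(x)|\big),\qquad \Phi_j(R_\lambda x)\le C_\rho\big(1+|\Phi_j(x)|\big),\\
\limsup_{\lambda\to0^+}\Phi_j(R_\lambda x)\le\Phi_j(x)
\end{gather*}
for all $j$, all $\lambda\in(0,1]$, all $\rho>0$ and all $x\in\dom\Phi_j$ with $\|x\|\le\rho$.
\end{itemize}
Property (R) implies \eqref{D}, because $R_\lambda x\in D$ and $R_\lambda x\to x$. It is verified for several classes of problems in Section \ref{sec:app}.

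\begin{thrm}\label{th:wp}
Let $a\in\A$. If $a$ is nondegenerate, or if \textup{(R)} holds, then there is exactly one variational solution $u_a$ with weight $a$. For $a\equiv\pi$ it is the solution $u$ of \eqref{gf}.
\end{thrm}
\begin{proof}
See Propositions \ref{prop:unique} and \ref{prop:exist}.
\end{proof}

\subsection{Convergence for arbitrary orders}
We write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$. For a uniform schedule and $K\in\mathbb N$, set
\[
\gap_K(\sigma):=\frac1N\,\#\big\{k\in\{0,\dots,N-K\}:\ \{j_{k+1},\dots,j_{k+K}\}\ne\{1,\dots,m\}\big\}.
\]

\begin{thrm}\label{th:main}
Let $\sigma_n$ be schedules with $|\sigma_n|\to0$ and $d(a^{\sigma_n},a)\to0$, where $a\in\A$ is nondegenerate. Assume one of the following.
\begin{itemize}
\item[(i)] Each $\dom\Phi_j$ lies in the closed affine hull of $D$. This is the case if \eqref{D} holds.
\item[(ii)] The schedules are uniform and $\lim_{K\to\infty}\limsup_{n\to\infty}\gap_K(\sigma_n)=0$.
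\end{itemize}
Then $\|v_{\sigma_n}-u_a\|_\infty\to0$. In particular, if $a\equiv\pi$, the trajectories converge uniformly to $u$.
\end{thrm}
\begin{proof}
Combine Lemma \ref{lem:gaps} and Proposition \ref{prop:conv}.
\end{proof}

The condition on the weights is necessary. Indeed, for $\HH=\R^m$, $\Phi_j(x)=-x_j$ and $u_0=0$, the flow \eqref{flow} is $\int_0^ta^\sigma$. Hence \emph{a sequence of schedules with vanishing mesh converges to $u$ for all potentials satisfying \eqref{D} if and only if $d(a^{\sigma_n},\pi)\to0$}. The cyclic order and random reshuffling satisfy (ii), since $\gap_{2m}=0$ for them.

The next result shows that (i) and (ii) cannot both be omitted, even if all the domains have the same closure.

\begin{thrm}\label{th:counter}
Let $\dim\HH=\infty$, $T=1$ and $\pi=(\frac12,\frac12)$. There are two nonnegative quadratic potentials $\Phi_1,\Phi_2$ with dense domains, a datum $u_0\in D$, and uniform schedules $\sigma_n$ with $|\sigma_n|\to0$ and $d(a^{\sigma_n},\pi)\to0$, for which the flows \eqref{flow} satisfy
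\[
\liminf_{n\to\infty}\|v_{\sigma_n}-u\|_\infty\ge\tfrac12(1-e^{-1}).
\]
\end{thrm}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Random orders}
Let $\{j_k\}_{k\in\mathbb N}$ be random indices with $\mathbb P(j_k=j)=\pi_j$. For $\eps=T/N$, let $\sigma_\eps$ be the uniform schedule with indices $j_1,\dots,j_N$, and set $v_\eps:=v_{\sigma_\eps}$. Limits as $\eps\to0^+$ are taken along these values. The following theorem has no hypothesis on the potentials other than $D\neq\emptyset$.

\begin{thrm}\label{th:random}
\begin{itemize}
\item[(i)] If $\{j_k\}$ is stationary and ergodic, then $\|v_\eps-u\|_\infty\to0$ almost surely. The exceptional null set does not depend on the potentials or on $u_0$.
\item[(ii)] If the $j_k$ are independent, then for every $\eta>0$ there is $c>0$ such that
\[
\mathbb P\big(\|v_\eps-u\|_\infty>\eta\big)\le e^{-c/\eps}\qquad\text{for all sufficiently small }\eps.
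\]
\end{itemize}
\end{thrm}
\begin{proof}
See Section \ref{sec:prob}.
\end{proof}

The trajectories are uniformly bounded (Lemma \ref{lem:apriori}), so all moments of $\|v_\eps-u\|_\infty$ tend to zero as well.

\subsection{Large deviations}
An unlikely trajectory may ignore some batches for a while. To describe it we need all weights, including the degenerate ones.

\begin{thrm}\label{th:cont}
Assume \textup{(R)}. Then $a\mapsto u_a$ is continuous from $(\A,d)$ to $C([0,T];\HH)$, and
\begin{align}\label{unif}
\lim_{h\to0^+}\ \sup_{|\sigma|\le h}\|v_\sigma-u_{a^\sigma}\|_\infty=0 .
\end{align}
The closure of the set of all mini-batch descent flows issuing from $u_0$ is the compact set $\{u_a:a\in\A\}$.
\end{thrm}
\begin{proof}
See Section \ref{sec:prob}.
\end{proof}

Consequently, for any continuous cost on trajectories, the infimum over all switching strategies equals the minimum over $\A$. This is a relaxation theorem of the kind proved in \cite{HS}, with the switching now in the principal part.

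\begin{thrm}\label{th:ldp}
Assume \textup{(R)} and let the $j_k$ be independent. For bounded $w:[0,T]\to\HH$, define
\begin{align}\label{rate}
I(w):=\inf\Big\{\int_0^T\sum_{j=1}^ma_j(t)\log\frac{a_j(t)}{\pi_j}\,dt\ :\ a\in\A,\ u_a=w\Big\},\qquad\inf\emptyset:=+\infty.
\end{align}
Then $I$ has compact sublevel sets and vanishes only at $u$. For every set $F$ of bounded functions,
\[
-\inf_{\inte F}I\le\liminf_{\eps\to0^+}\eps\log\mathbb P(v_\eps\in F)\le\limsup_{\eps\to0^+}\eps\log\mathbb P(v_\eps\in F)\le-\inf_{\overline F}I,
\]
where the interior and the closure refer to $\|\cdot\|_\infty$.
\end{thrm}
\begin{proof}
See Section \ref{sec:prob}.
\end{proof}

The rate function is the same for the two schemes. Unlike the variance used in \cite{DH}, it involves no choice of subgradients.

Condition \eqref{D} alone does not suffice for Theorem \ref{th:cont}. In $L^2(0,1)$, let $\Phi_1$ and $\Phi_2$ be the Dirichlet integral with domains $H^1(0,1)$ and $H^1_0(0,1)$. The constant weight $(1-\eta,\eta)$ gives the Dirichlet heat flow for every $\eta\in(0,1)$, whereas the first batch alone gives the Neumann heat flow. We do not know whether some large deviation principle holds under \eqref{D} alone.

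\section{Well-posedness, convergence and large deviations}\label{sec:proofs}

We fix a point $x_*\in D$. Each $\Phi_j$ has a continuous affine minorant, so $\Phi_j(x)\ge-c(1+\|x-x_*\|)$ for some $c>0$. In particular, the potentials are bounded below on bounded sets.

\subsection{A priori estimates}
Let $\varphi$ be convex, lower semicontinuous and proper, and let $z\in\dom\varphi$. We recall three standard facts \cite[Chapters II and III]{Brezis}. A trajectory $y$ of the semiflow of $\varphi$, starting in $\overline{\dom\varphi}$, is continuous and satisfies
\begin{align}\label{evi}
\frac12\|y(t)-z\|^2+\int_s^t\varphi(y)\le\frac12\|y(s)-z\|^2+(t-s)\varphi(z),\qquad0\le s\le t.
\end{align}
The point $y=(\mathrm{Id}+\tau\partial\varphi)^{-1}x$ satisfies
\begin{align}\label{devi}
\frac12\|y-z\|^2+\frac12\|y-x\|^2+\tau\varphi(y)\le\frac12\|x-z\|^2+\tau\varphi(z).
\end{align}
The projection $P$ onto $\overline{\dom\varphi}$ satisfies
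\begin{align}\label{proj}
\|Px-z\|^2+\|Px-x\|^2\le\|x-z\|^2.
\end{align}

Given a schedule, put $\theta(t):=t$ for the scheme \eqref{flow}. For the scheme \eqref{mm}, put $\theta(0):=0$ and $\theta(t):=t_k$ on $(t_{k-1},t_k]$.

\begin{lmm}\label{lem:apriori}
Let $v=v_\sigma$ and $a=a^\sigma$. For each $z\in D$, the function
\[
G_z(t):=\frac12\|v(t)-z\|^2+\int_0^{\theta(t)}\big(\Phi^a(v)-\Phi^a(z)\big)
\]
is nonincreasing. Moreover, the following hold with constants independent of $\sigma$.
\begin{itemize}
\item[(i)] $\|v\|_\infty+\int_0^T|\Phi^a(v)|+\sum_{k=1}^N\dist\big(v(t_{k-1}),\dom\Phi_{j_k}\big)^2\le C$.
\item[(ii)] For $s\le t$, we have $\|v(t)-z\|^2\le\|v(s)-z\|^2+C_z(t-s+|\sigma|)$ if $z\in D$, and also if $s,t\in[t_{k-1},t_k]$ and $z\in\dom\Phi_{j_k}$.
\item[(iii)] For $z\in D$, the total variation of $t\mapsto\langle v(t),z-x_*\rangle$ is at most $C_z$.
\end{itemize}
\end{lmm}
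\begin{proof}
By \eqref{evi}--\eqref{proj}, $G_z$ is nonincreasing, and over the $k$-th step it decreases by at least $\frac12\dist(v(t_{k-1}),\dom\Phi_{j_k})^2$. The number $M:=\|v-x_*\|_\infty$ is finite, and $G_{x_*}(t)\le G_{x_*}(0)$ gives
\[
\tfrac12M^2\le\tfrac12\|u_0-x_*\|^2+T\big(\max_j|\Phi_j(x_*)|+c+cM\big).
\]
This bounds $M$, so $\Phi^a(v)\ge-C$. The decrease of $G_{x_*}$ over $[0,T]$ then gives the rest of (i). Item (ii) follows from \eqref{evi}--\eqref{proj} and the same lower bound.

By (i), the monotone functions $G_z$ are bounded independently of $\sigma$. Item (iii) follows from the identity
\[
\langle v(t),z-x_*\rangle=G_{x_*}(t)-G_z(t)+\frac12\big(\|z\|^2-\|x_*\|^2\big)+\int_0^{\theta(t)}\big(\Phi^a(x_*)-\Phi^a(z)\big).\qedhere
\]
\end{proof}

\subsection{Uniqueness}
Weak limits of $v_\sigma$ and of $\|v_\sigma\|^2$ need not match, so we keep track of both. A \emph{generalized solution} with weight $a$ is a pair $(v,E)\in L^\infty(0,T;\HH)\times L^\infty(0,T)$ such that $E\ge\|v\|^2$ a.e., $\Phi^a(v)\in L^1(0,T)$, and
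\begin{align}\label{gensol}
-\int_0^T\dot\zeta\Big(\frac E2-\langle v,z\rangle\Big)+\int_0^T\zeta\big(\Phi^a(v)-\Phi^a(z)\big)\le\zeta(0)\Big(\frac{\|u_0\|^2}2-\langle u_0,z\rangle\Big)
\end{align}
for all $z\in D$ and all Lipschitz $\zeta\ge0$ with $\zeta(T)=0$. A continuous $w$ with $w(0)=u_0$ is a variational solution exactly when $(w,\|w\|^2)$ is a generalized solution. Indeed, a continuous function is nonincreasing if and only if its distributional derivative is nonpositive.

\begin{lmm}\label{lem:curves}
Let $(v,E)$ be a generalized solution. Let $z:[0,T]\to\HH$ be Lipschitz, with $\Phi_j\circ z\in L^1(0,T)$ for all $j$. Then, for a.e.\ $t$,
\begin{align}\label{curves}
\frac{E(t)}2-\langle v(t),z(t)\rangle+\int_0^t\langle v,\dot z\rangle\le\frac{\|u_0\|^2}2-\langle u_0,z(0)\rangle+\int_0^t\big(\Phi^a(z)-\Phi^a(v)\big).
\end{align}
\end{lmm}
\begin{proof}
Let $\zeta\ge0$ be Lipschitz and zero near $T$. For small $\tau$, let $\kappa$ be a smooth probability density supported in $(0,\tau)$, and write $F^\tau(t):=\int\kappa(s-t)F(s)\,ds$. Apply \eqref{gensol} with the point $z(s)$ and the function $t\mapsto\zeta(t)\kappa(s-t)$, and integrate over $s$. This gives
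\[
-\int_0^T\dot\zeta\,\frac E2+\int_0^T\Big\langle v,\frac d{dt}(\zeta z^\tau)\Big\rangle+\int_0^T\zeta\Big(\Phi^a(v)-\sum_ja_j(\Phi_j\circ z)^\tau\Big)\le\zeta(0)\Big(\frac{\|u_0\|^2}2-\langle u_0,z^\tau(0)\rangle\Big).
\]
As $\tau\to0$, on the support of $\zeta$ we have $z^\tau\to z$ in $W^{1,1}$ and $(\Phi_j\circ z)^\tau\to\Phi_j\circ z$ in $L^1$. So the inequality holds without the superscripts. Finally, let $t$ be a Lebesgue point of $(v,E)$. Take $\zeta$ equal to $1$ on $[0,t]$, affine on $[t,t+\eta]$ and zero afterwards, and let $\eta\to0$.
\end{proof}

\begin{prpstn}\label{prop:unique}
Suppose that $a$ is nondegenerate or that \textup{(R)} holds. Then there is at most one generalized solution $(v,E)$ with weight $a$. It satisfies $E=\|v\|^2$ a.e., and $v$ agrees a.e.\ with a variational solution with values in $\overline D$.
\end{prpstn}
\begin{proof}
If $a$ is nondegenerate, put $\Psi:=0$ and $R_\lambda:=\mathrm{Id}$. Otherwise take $\Psi$ from (R). Let $(v,E)$ be a generalized solution. Since the $\Phi_j(v)$ are bounded below, $\sum_ja_j|\Phi_j(v)|$ is integrable.

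Fix $\lambda\in(0,1]$ and set $q:=R_\lambda v$, which is bounded. In both cases,
\begin{align}\label{twofacts}
\Phi_j(q)\in L^1(0,T)\quad\forall j,\qquad\lim_{\lambda\to0^+}\int_0^T\big(\Phi^a(R_\lambda v)-\Phi^a(v)\big)^+=0 .
\end{align}
This is immediate for nondegenerate $a$. Under (R), the first assertion follows from
\[
\Phi(q)\le C_{\rho,\lambda}\big(1+\min_j|\Phi_j(v)|\big)\le C_{\rho,\lambda}\Big(1+\sum_ja_j|\Phi_j(v)|\Big),
\]
and the second from the other two conditions in (R), by dominated convergence.

Let $g:=\frac12\|\cdot\|^2+\lambda\Psi$. Then $v(t)\in\partial g(q(t))$, which also shows that $g(q)$ is bounded. Take $y\in D$ and set $y_\lambda:=R_\lambda y\in D$. For $\delta>0$, define $z$, $\gamma$ and $\beta_j$ by
\begin{align*}
\delta\dot z+z&=q,&\delta\dot\gamma+\gamma&=g(q),&\delta\dot\beta_j+\beta_j&=\Phi_j(q),\\
z(0)&=y_\lambda,&\gamma(0)&=g(y_\lambda),&\beta_j(0)&=\Phi_j(y_\lambda).
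\end{align*}
At time $t$, each of these is an average of its data with respect to the same probability measure. Jensen's inequality gives $g(z)\le\gamma$ and $\Phi_j(z)\le\beta_j$. Thus $z$ is a Lipschitz curve in $D$ to which Lemma \ref{lem:curves} applies. Moreover,
\[
\delta\langle v,\dot z\rangle=\langle v,q-z\rangle\ge g(q)-g(z)\ge g(q)-\gamma=\delta\dot\gamma .
\]
Since $\Psi\ge0$, it follows that
\[
\int_0^t\langle v,\dot z\rangle\ge\gamma(t)-\gamma(0)\ge\frac12\|z(t)\|^2-\frac12\|y_\lambda\|^2-\lambda\Psi(y_\lambda).
\]
Inserting this in \eqref{curves}, we obtain for a.e.\ $t$
\begin{align}\label{nodefect}
E(t)-\|v(t)\|^2+\|v(t)-z(t)\|^2\le\|u_0-y_\lambda\|^2+2\lambda\Psi(y_\lambda)+2\int_0^T\Big(\sum_ja_j\beta_j-\Phi^a(v)\Big)^+ .
\end{align}

The right-hand side does not depend on $t$, and it can be made arbitrarily small. Indeed, $\beta_j\to\Phi_j(q)$ in $L^1$ as $\delta\to0$. Next let $\lambda\to0$, using \eqref{twofacts} and
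\[
\tfrac12\|y_\lambda-y\|^2+\lambda\Psi(y_\lambda)=\min_x\big\{\tfrac12\|x-y\|^2+\lambda\Psi(x)\big\}\longrightarrow0,
\]
which holds because $y\in\overline{\dom\Psi}$. Finally let $y\to u_0$.

Hence $E=\|v\|^2$ a.e., and $v$ is the limit in $L^\infty$ of continuous curves in $D$ whose initial values tend to $u_0$. So $v$ has a continuous representative, with values in $\overline D$ and initial value $u_0$. This representative is a variational solution.

If $(v,E)$ and $(v',E')$ are generalized solutions, so is their average, by convexity of $\Phi^{a(t)}$. Applying what we have proved to all three pairs gives $\frac12(\|v\|^2+\|v'\|^2)=\|\frac12(v+v')\|^2$ a.e. Therefore $v=v'$.
\end{proof}

\subsection{Convergence and existence}
In this subsection $\sigma_n$ are schedules with $|\sigma_n|\to0$, and we write $v_n:=v_{\sigma_n}$. Lemma \ref{lem:apriori}(iii) controls the directions spanned by $D-x_*$. In the remaining directions we need
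\begin{align}\label{perp}
\int_0^T|\langle v_n(t)-x_*,h\rangle|\,dt\longrightarrow0\qquad\forall h\in(D-x_*)^\perp .
\end{align}

\begin{lmm}\label{lem:gaps}
Each of the assumptions \textup{(i)} and \textup{(ii)} of Theorem \ref{th:main} implies \eqref{perp}.
\end{lmm}
\begin{proof}
Under (i), $v_n$ takes values in the closed affine hull of $D$, so the integrand vanishes.

Assume (ii), and let $\eps_n=T/N_n$ be the step of $\sigma_n$. Let $B$ be a closed ball, of radius $\rho$ and centered at $0$, containing all trajectories. With the weak topology, $B$ is compact and metrizable. Let $\tau$ be uniformly distributed on $(0,T]$. For $i\ge0$, let $t\in(0,T]$ equal $\tau+i\eps_n$ modulo $T$, and let $k$ be the step of $\sigma_n$ with $t\in(t_{k-1},t_k]$. Set
\[
Z^n_i:=\big(j_k,\ v_n(t_{k-1}),\ \|v_n(t_{k-1})\|^2,\ v_n(t),\ \|v_n(t)\|^2\big).
\]
The sequence $(Z_i^n)_{i\ge0}$ is stationary, and its terms lie in the compact space $\{1,\dots,m\}\times(B\times[0,\rho^2])^2$. Any subsequence has a further subsequence converging in law to a stationary sequence, which we write as
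\[
\big(J_i,\ X_i,\ \|X_i\|^2+r_i,\ Y_i,\ \|Y_i\|^2+s_i\big)_{i\ge0}.
\]
The variables $r_i$ and $s_i$ are bounded, and they are nonnegative because the norm is weakly lower semicontinuous. We claim that almost surely, for all $i$,
\begin{gather}
X_i\in\overline{\dom\Phi_{J_i}},\qquad Y_i\in\dom\Phi_{J_i},\qquad\{J_0,J_1,\dots\}=\{1,\dots,m\},\label{lim1}\\
r_{i+1}+\|X_{i+1}-z\|^2\le s_i+\|Y_i-z\|^2\le r_i+\|X_i-z\|^2\qquad\forall z\in\overline{\dom\Phi_{J_i}}.\label{lim2}
\end{gather}

All of these follow from the portmanteau theorem. The conditions $\dist(X_i,\dom\Phi_{J_i})\le\eta$ and $\Phi_{J_i}(Y_i)\le M$ define closed sets. By Lemma \ref{lem:apriori}(i), their probabilities before the limit are at least $1-C/(\eta^2N_n)$ and $1-C/M$, respectively. The probability that $K$ consecutive indices miss some batch is at most $\gap_K(\sigma_n)+K/N_n$. This proves \eqref{lim1}.

For fixed $z$, the three terms in \eqref{lim2} are continuous functions of the coordinates. Let $z\in\dom\Phi_j$. By Lemma \ref{lem:apriori}(ii), on the event $j_k=j$ the two inequalities hold before the limit with an error at most $2C_z\eps_n$, unless $k=N_n$. That exception has probability $1/N_n$. Letting $z$ run through a countable dense subset of each $\dom\Phi_j$ gives \eqref{lim2}.

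Now take $z=X_i$ in \eqref{lim2}. We get
\[
r_{i+1}+\|X_{i+1}-X_i\|^2\le s_i+\|Y_i-X_i\|^2\le r_i .
\]
By stationarity $\mathbb Er_{i+1}=\mathbb Er_i$, so $X_{i+1}=X_i$ and $r_{i+1}=r_i$ almost surely. The choice $z=Y_i$ gives $r_{i+1}\le s_i$, and therefore $Y_i=X_i$. Thus all the $Y_i$ coincide, and \eqref{lim1} shows that $Y_0\in D$ almost surely. For $h\in(D-x_*)^\perp$ we conclude that, along the subsequence,
\[
\frac1T\int_0^T|\langle v_n-x_*,h\rangle|\longrightarrow\mathbb E|\langle Y_0-x_*,h\rangle|=0 .
\]
Since the first subsequence was arbitrary, \eqref{perp} follows.
\end{proof}

\begin{prpstn}\label{prop:conv}
Suppose that $d(a^{\sigma_n},a)\to0$ and that \eqref{perp} holds. If $a$ is nondegenerate or \textup{(R)} holds, then the variational solution $u_a$ exists and $\|v_n-u_a\|_\infty\to0$.
\end{prpstn}
\begin{proof}
By Proposition \ref{prop:unique}, it suffices to show that every subsequence has a further subsequence converging uniformly to a variational solution. Write $a^n:=a^{\sigma_n}$. We may assume that $(v_n,\|v_n\|^2)$ converges weakly in $L^2$ to a bounded pair $(v,E)$. By convexity, $E\ge\|v\|^2$.

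\emph{Step 1: scalar components converge strongly.} The vectors $h$ for which $\langle v_n,h\rangle\to\langle v,h\rangle$ in $L^1(0,T)$ form a closed subspace of $\HH$. It contains $D-x_*$, by Lemma \ref{lem:apriori}(iii) and Helly's theorem. It contains $(D-x_*)^\perp$, by \eqref{perp}. Hence it is all of $\HH$.

\emph{Step 2: lower semicontinuity.} Fix $j$ and a bounded measurable $\zeta\ge0$. Write $\Phi_j=\sup_{i\in\mathbb N}\ell_i$ with $\ell_i$ continuous and affine. Given $M$, split $[0,T]$ into measurable sets $F_1,\dots,F_M$ such that $\ell_i(v)=\max_{l\le M}\ell_l(v)$ on $F_i$. By Step 1 and the weak-$*$ convergence of $a^n$,
\[
\int_0^T\zeta a_j^n\Phi_j(v_n)\ge\sum_{i=1}^M\int_{F_i}\zeta a_j^n\ell_i(v_n)\longrightarrow\int_0^T\zeta a_j\max_{l\le M}\ell_l(v).
\]
Letting $M\to\infty$ and summing over $j$, we obtain
\begin{align}\label{lsc}
\int_0^T\zeta\,\Phi^a(v)\le\liminf_{n\to\infty}\int_0^T\zeta\,\Phi^{a^n}(v_n).
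\end{align}
With $\zeta=1$, this shows that $\Phi^a(v)$ is integrable.

\emph{Step 3: identification of the limit.} Let $z$ and $\zeta$ be as in \eqref{gensol}. The function $G_z$ associated with $\sigma_n$ is nonincreasing, so $-\int_0^T\dot\zeta G_z\le\zeta(0)G_z(0)$. By Fubini's theorem, replacing $\theta(t)$ by $t$ in $G_z$ changes the left-hand side by at most
\[
\|\dot\zeta\|_\infty\,|\sigma_n|\int_0^T\big|\Phi^{a^n}(v_n)-\Phi^{a^n}(z)\big|\longrightarrow0 .
\]
After an integration by parts, $(v_n,\|v_n\|^2)$ therefore satisfies \eqref{gensol} with weight $a^n$, up to a vanishing error. By \eqref{lsc}, $(v,E)$ is a generalized solution with weight $a$. Proposition \ref{prop:unique} gives $v=u_a$ and $E=\|u_a\|^2$. Thus $v_n\to u_a$ weakly in $L^2(0,T;\HH)$ with convergence of the norms, and hence strongly. Passing to a subsequence, $v_n(t)\to u_a(t)$ for a.e.\ $t$.

\emph{Step 4: uniform convergence.} Let $\eta>0$. Since $u_a([0,T])$ is a compact subset of $\overline D$, there is a finite set $Z\subset D$ within distance $\eta$ of each of its points. Choose $0=s_0<\dots<s_l=T$ such that $v_n(s_i)\to u_a(s_i)$ for $i<l$. We take the partition so fine that $u_a$ oscillates by at most $\eta$ on each $[s_i,s_{i+1}]$, and $C_z(s_{i+1}-s_i)\le\eta^2$ for all $z\in Z$. If $z\in Z$ and $\|z-u_a(s_i)\|\le\eta$, Lemma \ref{lem:apriori}(ii) gives
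\[
\limsup_{n\to\infty}\ \sup_{t\in[s_i,s_{i+1}]}\|v_n(t)-z\|^2\le2\eta^2 .
\]
Hence $\limsup_n\|v_n-u_a\|_\infty\le4\eta$.
\end{proof}

\begin{prpstn}\label{prop:exist}
If $a$ is nondegenerate or \textup{(R)} holds, then $u_a$ exists, and it is the uniform limit of $v_{\sigma_N}$ for suitable uniform schedules with $d(a^{\sigma_N},a)\to0$. Moreover, $u_\pi=u$.
\end{prpstn}
\begin{proof}
We use sum-up rounding, as in \cite[Lemma 5]{HS}. On the uniform grid of step $\eps=T/N$, choose $j_k$ to maximize $\int_0^{t_k}a_j-\int_0^{t_{k-1}}a_j^{\sigma_N}$ over $j$. These numbers add up to $\eps$, so the largest is positive. By induction, the differences $\int_0^{t_k}(a_j-a_j^{\sigma_N})$ are at least $-\eps$. They add up to zero, so $d(a^{\sigma_N},a)\le C\eps$.

If (R) holds, then so does assumption (i) of Theorem \ref{th:main}. If $a_j\ge c>0$ for all $j$, a batch can be absent from $K$ consecutive steps only if $cK\eps\le2C\eps$, so assumption (ii) holds. In both cases Lemma \ref{lem:gaps} and Proposition \ref{prop:conv} apply. Finally, $u$ is a variational solution with weight $\pi$, by \eqref{evi}.
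\end{proof}

\subsection{Random orders and large deviations}\label{sec:prob}
We use Mogulskii's theorem \cite[Theorem 5.1.2 and Lemma 5.1.4]{DZ}. It states that, for bounded i.i.d.\ vectors $Y_k\in\R^m$ with Cram\'er transform $L$, the polygonal paths through the points $(k\eps,\eps\sum_{i\le k}Y_i)$ satisfy a large deviation principle in $C([0,T];\R^m)$ with speed $1/\eps$. The rate function is good; it equals $\int_0^TL(\dot\phi)$ on absolutely continuous paths starting at $0$, and $+\infty$ elsewhere.

For $Y_k=\mathsf e_{j_k}$ the polygonal path is $\int_0^ta^{\sigma_\eps}$. The transform $L$ is the relative entropy with respect to $\pi$ on $\Delta$, and it is infinite outside $\Delta$. So, for independent indices, $a^{\sigma_\eps}$ satisfies a large deviation principle in $(\A,d)$ with the good rate function
\begin{align}\label{J}
\mathcal J(a):=\int_0^T\sum_{j=1}^ma_j\log\frac{a_j}{\pi_j}\,dt,
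\end{align}
which vanishes only at $a\equiv\pi$.

\begin{proof}[Proof of Theorem \ref{th:random}]
(i) By Birkhoff's theorem, almost surely $\int_0^ta^{\sigma_\eps}\to t\pi$ for all $t$. These functions are equi-Lipschitz, so $d(a^{\sigma_\eps},\pi)\to0$. Also, almost surely, for every $K$,
\[
\gap_K(\sigma_\eps)\longrightarrow\mathbb P\big(\{j_1,\dots,j_K\}\neq\{1,\dots,m\}\big).
\]
The limit tends to $0$ as $K\to\infty$, because almost surely every index occurs. These events concern only the indices, and on them Theorem \ref{th:main}(ii) applies.

(ii) Put $q_K:=\sum_j(1-\pi_j)^K$. Call a uniform schedule \emph{$n$-good} if
\[
N\ge n,\qquad d(a^\sigma,\pi)\le1/n,\qquad\gap_K(\sigma)\le q_K+1/K\quad\forall K\le n .
\]
Given $\eta$, there is $n$ such that all $n$-good schedules satisfy $\|v_\sigma-u\|_\infty\le\eta$. Otherwise we could choose a violating $n$-good schedule for each $n$, contradicting Theorem \ref{th:main}(ii).

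Fix such an $n$. By the large deviation upper bound with rate \eqref{J}, the probability that $d(a^{\sigma_\eps},\pi)\ge1/n$ is exponentially small in $1/\eps$. Next, $\mathbb E\gap_K(\sigma_\eps)\le q_K$, and changing one index changes $\gap_K$ by at most $K/N$. The bounded differences inequality \cite{McD} gives
\[
\mathbb P\big(\gap_K(\sigma_\eps)>q_K+1/K\big)\le\exp(-2N/K^4).
\]
A union bound over $K\le n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
Property (R) implies \eqref{D}, hence \eqref{perp}. By Proposition \ref{prop:conv}, $v_{\sigma_n}\to u_a$ uniformly whenever $|\sigma_n|\to0$ and $a^{\sigma_n}\to a$.

Let $a^n\to a$ in $\A$. By Proposition \ref{prop:exist}, there are schedules with
\[
|\sigma_n|+d(a^{\sigma_n},a^n)+\|v_{\sigma_n}-u_{a^n}\|_\infty\le1/n .
\]
Then $v_{\sigma_n}\to u_a$, and so $u_{a^n}\to u_a$. This proves continuity.

If $|\sigma_n|\to0$, any subsequence has a further one along which $a^{\sigma_n}$ converges to some $a\in\A$. Along it, both $v_{\sigma_n}$ and $u_{a^{\sigma_n}}$ tend to $u_a$. This proves \eqref{unif}.

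Finally, under \eqref{D} the flow \eqref{flow} is continuous, so it equals $u_{a^\sigma}$ by Lemma \ref{lem:apriori}. The last assertion follows, since the weights of schedules are dense in the compact space $\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ldp}]
The contraction principle \cite[Theorem 4.2.1]{DZ} states that a continuous map carries a large deviation principle with a good rate function to one with the good rate function obtained by minimizing over fibers. By Theorem \ref{th:cont} and \eqref{J}, $u_{a^{\sigma_\eps}}$ satisfies the large deviation principle with the good rate function \eqref{rate}. By \eqref{unif}, $\|v_\eps-u_{a^{\sigma_\eps}}\|_\infty$ is bounded by a deterministic quantity tending to zero. The two families are thus exponentially equivalent, and they satisfy the same principle \cite[Theorem 4.2.13]{DZ}. A finite infimum in \eqref{rate} is attained, so $I(w)=0$ only for $w=u_\pi=u$.
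\end{proof}

Independence entered the last proof only through \eqref{J}. Any sampling rule whose weights satisfy a large deviation principle in $\A$ gives one for the trajectories in the same way.

\section{Applications to optimization and domain decomposition}\label{sec:app}

\subsection{Constrained optimization and sparse inversion}

\begin{prpstn}\label{prop:R}
Property \textup{(R)} holds in each of the following cases.
\begin{itemize}
\item[(i)] $\HH$ is finite-dimensional and \eqref{D} holds.
\item[(ii)] For all $j$ and $\rho$, we have $\Phi(x)\le C_\rho(1+|\Phi_j(x)|)$ whenever $x\in\dom\Phi_j$ and $\|x\|\le\rho$.
\end{itemize}
\end{prpstn}
\begin{proof}
In case (ii), take $\Psi=0$. In case (i), choose $x_*$ in the relative interior of $D$ and let $\Psi:=\frac12\|\cdot-x_*\|^2$. Then $R_\lambda x=(x+\lambda x_*)/(1+\lambda)$. This map sends compact subsets of $\overline D$ to compact subsets of the relative interior of $D$, where $\Phi$ is continuous. That gives the first condition in (R). The other two follow from $\Phi_j(R_\lambda x)\le(\Phi_j(x)+\lambda\Phi_j(x_*))/(1+\lambda)$.
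\end{proof}

Case (i) covers the sparse inversion problem of \cite{DH}, whose batch potentials are multiples of $\|Ax-b\|_2^2$ and $\|x\|_1$. Case (ii) covers constrained problems $\Phi_j=F_j+\delta_C$ in any Hilbert space, where $\delta_C$ is the indicator function of a nonempty closed convex set and the $F_j$ are convex and bounded on bounded sets. For these problems Theorems \ref{th:main} and \ref{th:random}--\ref{th:ldp} all apply.

One can also sample the constraints, taking $\Phi_j=F_j+\delta_{C_j}$ with $\bigcap_jC_j\ne\emptyset$. Theorem \ref{th:random} then applies with no constraint qualification. If $\bigcap_jC_j$ has an interior point, Theorem \ref{th:main}(i) allows every order with the right frequencies.

\subsection{The parabolic obstacle problem}
Let $\Omega\subset\R^d$ be open and bounded, and let $\HH=L^2(\Omega)$. Take $f\in L^2(\Omega)$ and $\psi\in H^1(\Omega)$ with $\psi^+\in H_0^1(\Omega)$, and set $\mathcal K:=\{x\in\HH:x\ge\psi\text{ a.e.}\}$. The parabolic obstacle problem is \eqref{gf} for
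\begin{align}\label{obs}
\Phi(x):=\int_\Omega\Big(\frac12|\nabla x|^2-fx\Big),\qquad\dom\Phi=\mathcal K\cap H_0^1(\Omega).
\end{align}

Let $\Psi(x):=\frac12\int_\Omega|\nabla(x-\psi)|^2$, with domain $H_0^1(\Omega)$. Its resolvent $y=R_\lambda x$ solves
\[
\int_\Omega y\phi+\lambda\int_\Omega\nabla(y-\psi)\cdot\nabla\phi=\int_\Omega x\phi\qquad\forall\phi\in H_0^1(\Omega).
\]
Testing with $\phi=(\psi-y)^+$ shows that $R_\lambda\mathcal K\subset\mathcal K\cap H_0^1(\Omega)$. In particular $\overline{\dom\Phi}=\mathcal K$. In what follows $u_0$ is any element of $\mathcal K$, and no regularity of $u$ is assumed.

\subsubsection{Overlapping subdomains}
Let $\omega_1,\dots,\omega_m\in W^{1,\infty}(\Omega)$ satisfy $\sum_j\omega_j^2=1$. For instance, the $\omega_j^2$ may form a partition of unity that is smooth in a neighborhood of $\overline\Omega$. Define
\[
\Phi_j(x):=\frac1{\pi_j}\int_\Omega\Big(\frac12\big|\nabla(\omega_jx)-x\nabla\omega_j\big|^2-\omega_j^2fx\Big),\qquad\dom\Phi_j:=\{x\in\mathcal K:\omega_jx\in H_0^1(\Omega)\}.
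\]
For $x\in H_0^1(\Omega)$ the first term of the integrand is $\frac12\omega_j^2|\nabla x|^2$. On bounded subsets of $\HH$,
\begin{align}\label{coer}
\|\nabla(\omega_jx)\|^2\le C\big(1+|\Phi_j(x)|\big),
\end{align}
so $\Phi_j$ is lower semicontinuous. Since $x=\sum_j\omega_j(\omega_jx)$, we have $D=\mathcal K\cap H_0^1(\Omega)$, and $\sum_j\pi_j\Phi_j$ is the potential \eqref{obs}.

\begin{thrm}
These potentials satisfy \textup{(R)}. Hence both schemes converge uniformly to the solution of the obstacle problem whenever $|\sigma_n|\to0$ and $d(a^{\sigma_n},\pi)\to0$. For independent sampling they satisfy the large deviation principle of Theorem \ref{th:ldp}.
\end{thrm}
\begin{proof}
We use the function $\Psi$ defined above. Let $L_\lambda$ be the resolvent of the Dirichlet Laplacian. It is a contraction on $\HH$ and on $H_0^1(\Omega)$, and it converges strongly to the identity in both spaces. We have $R_\lambda x=\psi_0+L_\lambda(x-\psi_0)$, where $\psi_0\in H_0^1(\Omega)$ is the projection of $\psi$ with respect to the Dirichlet integral. So $R_\lambda$ maps bounded subsets of $\mathcal K$ to subsets of $D$ that are bounded in $H_0^1(\Omega)$. This gives the first condition in (R).

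For the other two we estimate a commutator, in the manner of Friedrichs. Write $\omega=\omega_j$. For $x\in\HH$, let $y:=L_\lambda x$ and $Q_\lambda x:=\omega L_\lambda x-L_\lambda(\omega x)$. Testing the equation for $y$ with $\omega\phi$, we find that $q:=Q_\lambda x$ satisfies
\[
\int_\Omega q\phi+\lambda\int_\Omega\nabla q\cdot\nabla\phi=\lambda\int_\Omega\nabla\omega\cdot\big(y\nabla\phi-\phi\nabla y\big)\qquad\forall\phi\in H_0^1(\Omega).
\]
Take $\phi=q$ and use $\|y\|^2+\lambda\|\nabla y\|^2\le\|x\|^2$. The Cauchy--Schwarz inequality gives
\[
\|q\|^2+\lambda\|\nabla q\|^2\le\sqrt\lambda\,\|\nabla\omega\|_{L^\infty}\|x\|\,\big(\|q\|^2+\lambda\|\nabla q\|^2\big)^{1/2}.
\]
Thus $\|\nabla Q_\lambda x\|\le\|\nabla\omega\|_{L^\infty}\|x\|$. Moreover, $Q_\lambda x\to0$ in $H_0^1(\Omega)$ for $x\in H_0^1(\Omega)$, and by density the same holds for all $x\in\HH$.

For $x\in\dom\Phi_j$ we can now write
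\[
\omega R_\lambda x=L_\lambda(\omega x)+Q_\lambda x+\omega(\psi_0-L_\lambda\psi_0).
\]
The norm of this function in $H_0^1(\Omega)$ is at most $\|\nabla(\omega x)\|+C(1+\|x\|)$, and it converges to $\omega x$ in that space. Together with \eqref{coer}, this proves the second and third conditions in (R).
\end{proof}

\subsubsection{Subdomains without overlap}
Since no variance bound is needed, the subproblems can be decoupled completely. Let $\Gamma_1,\dots,\Gamma_m\subset\R^d$ be closed null sets with $\bigcap_j\Gamma_j=\emptyset$. For example, take $m=d+1$ and let $\Gamma_j$ be the union of the faces of a cubic grid of side $\ell$, shifted by $\frac{j\ell}{d+1}(1,\dots,1)$. Set
\[
V_j:=\big\{x\in H^1(\Omega\setminus\Gamma_j):\ \phi x\in H_0^1(\Omega)\ \ \forall\phi\in C_c^\infty(\R^d\setminus\Gamma_j)\big\},
\]
which is a closed subspace of $H^1(\Omega\setminus\Gamma_j)$, and define
\[
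\Phi_j(x):=\int_{\Omega\setminus\Gamma_j}\Big(\frac12|\nabla x|^2-fx\Big),\qquad\dom\Phi_j:=\mathcal K\cap V_j .
\]
A step with batch $j$ solves independent obstacle problems in the cells cut out by $\Gamma_j$, with natural boundary conditions on the interfaces. No data are exchanged between cells during the step. The exact solution generally has a nonzero flux through $\Gamma_j$. In that case $\partial\Phi_j(u(t))$ is empty, and the variance of \cite{DH} is not even defined.

\begin{thrm}
Let $|\sigma_n|\to0$, and suppose that every limit point of $a^{\sigma_n}$ in $\A$ is nondegenerate. Then $v_{\sigma_n}$ converges in $L^2(\Omega)$, uniformly on $[0,T]$, to the solution of the obstacle problem. The conclusions of Theorem \ref{th:random} also hold.
\end{thrm}
\begin{proof}
A smooth partition of unity on $\overline\Omega$, subordinate to the sets $\R^d\setminus\Gamma_j$, shows that $\bigcap_jV_j=H_0^1(\Omega)$. So $\Phi^p$ is the potential \eqref{obs} for every $p\in\Delta$ with positive entries, and $u_a=u$ for every nondegenerate $a$. Condition \eqref{D} holds because $\overline D=\mathcal K$. Apply Theorem \ref{th:main}(i) along the subsequences on which the weights converge. Theorem \ref{th:random} needs no further hypothesis.
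\end{proof}

\appendix
\section{An order with the right frequencies and the wrong limit}\label{app}

We prove Theorem \ref{th:counter}. Let $P_V$ denote the orthogonal projection onto a subspace $V$, and write $P_g:=P_{\R g}$.

\medbreak
{\bf 1. Two flags of subspaces.}
Let $\{g_k\}_{k\ge1}$ be dense in the unit sphere of $\HH$; then so is each of its tails. We construct increasing sequences of $k$-dimensional subspaces $V_k$, $W_k$, and positive integers $r_k$, such that
\begin{align}\label{flags}
V_k\cap W_k=\{0\},\qquad\big\|(P_{W_k}P_{V_k})^{r_k}-P_{g_k}\big\|<1/k .
\end{align}

Start from $V_0=W_0=\{0\}$. At stage $k$, choose a unit vector $h\notin V_{k-1}+W_{k-1}$ with $\|P_h-P_{g_k}\|<1/k$. Put $V_k:=V_{k-1}+\R h$ and $W:=W_{k-1}+\R h$. Then $V_k\cap W=\R h$. The subspaces are finite-dimensional, so $(P_WP_{V_k})^r\to P_h$ in norm. Choose $r_k$ so that the inequality in \eqref{flags} holds with $W$ in place of $W_k$. It still holds for $W_k:=W_{k-1}+\R h'$ if $h'$ is close enough to $h$. Choosing $h'\notin V_k+W_{k-1}$ gives $V_k\cap W_k=\{0\}$.

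By \eqref{flags} and its adjoint, $g_k$ lies within $1/k$ of both $V_k$ and $W_k$. So there are orthonormal bases $\{e_k\}$ and $\{f_k\}$ of $\HH$ whose first $k$ vectors span $V_k$ and $W_k$, respectively.

\medbreak
{\bf 2. Two operators.}
Set $\lambda_1:=1$. Given $\lambda_k$, put $\tau_k:=1/(kr_k\lambda_k)$ and choose an integer $\lambda_{k+1}>\lambda_k$ with
\[
\exp(-\tau_k\lambda_{k+1})\le\frac1{kr_k},\qquad\lambda_{k+1}\ge k^2r_k^2 .
\]
Define self-adjoint operators by $Ae_k=\lambda_ke_k$ and $Bf_k=\lambda_kf_k$. Both $\|e^{-\tau_kA}-P_{V_k}\|$ and $\|e^{-\tau_kB}-P_{W_k}\|$ are at most $1/(kr_k)$. Hence
\[
\big\|(e^{-\tau_kB}e^{-\tau_kA})^{r_k}-P_{g_k}\big\|\le3/k,\qquad2r_k\tau_k\le2/k .
\]

Call a finite product of operators $e^{-\tau A}$ and $e^{-\tau B}$, with rational $\tau>0$, a \emph{word}. Its \emph{duration} is the sum of the times $\tau$. We have shown that every orthogonal projection of rank one is a norm limit of words whose durations tend to zero.

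Projecting successively onto $p$ equally spaced lines turns a unit vector $x$ into $\cos^p(\alpha/p)\,y$, where $y$ is any prescribed unit vector and $\alpha$ is the angle between $x$ and $y$. This factor tends to $1$ as $p\to\infty$. Therefore:
\begin{align}\label{turn}
\text{for unit vectors $x,y$ and $\eta>0$, some word $U$ of duration at most $\eta$ has $\|Ux-y\|\le\eta$.}
\end{align}

Next, let $x\in\dom A^{1/2}\cap\dom B^{1/2}$. Then
\[
\big\|(P_{W_k}P_{V_k})^{r_k}x-x\big\|\le r_k\big(\|x-P_{V_k}x\|+\|x-P_{W_k}x\|\big)\le\frac{\|A^{1/2}x\|+\|B^{1/2}x\|}k .
\]
By \eqref{flags}, $P_{g_k}x\to x$. Since the tails of $\{g_k\}$ are dense in the sphere, this forces $x=0$.

\medbreak
{\bf 3. The schedules.}
Let
\[
\Phi_1(x):=\tfrac12\|A^{1/2}(x-e_1)\|^2,\qquad\Phi_2(x):=\tfrac12\|B^{1/2}x\|^2,\qquad u_0:=0 .
\]
Both domains are dense and $D=\{0\}$, so $u\equiv0$. The semiflows are
\[
S_1(t)x=e^{-tA}x+(1-e^{-t})e_1,\qquad S_2(t)x=e^{-tB}x .
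\]
They are nonexpansive. Running a word with $S_1$ and $S_2$ in place of the linear semigroups changes its output by at most its duration.

Let $\delta:=1/n$ and $\eta:=\delta^2$. A \emph{cycle} consists of four parts:
\begin{itemize}
\item batch $1$ for a time $\delta$;
\item a word from \eqref{turn} taking $e_1$ to within $\eta$ of $f_1$;
\item batch $2$ for a time $\delta$;
\item a word from \eqref{turn} taking $f_1$ to within $\eta$ of $e_1$.
\end{itemize}
Repeat the cycle and stop at time $1$. All switching times are rational, so after subdividing the steps we obtain a uniform schedule $\sigma_n$ with the same flow. Clearly $|\sigma_n|\le\delta$ and $d(a^{\sigma_n},\pi)=O(\delta)$.

For $c\in[0,1]$, one cycle takes $ce_1$ to within $4\eta$ of $e^{-\delta}\big(1-e^{-\delta}(1-c)\big)e_1$. By nonexpansiveness these errors at most add up. After $i$ cycles the trajectory is therefore within $4i\delta^2$ of
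\[
\frac{1-e^{-2i\delta}}{1+e^\delta}\,e_1 .
\]
The number $i_n$ of complete cycles in $[0,1]$ satisfies $2i_n\delta\to1$. At the end of the last one, the norm of the trajectory tends to $\frac12(1-e^{-1})$. This proves Theorem \ref{th:counter}.\qed

\begin{thebibliography}{99}

\bibitem{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In \emph{Proceedings of the 41st International Conference on Machine Learning}, 2024.

\bibitem{BHS} P.~Bianchi, W.~Hachem, and A.~Salim. A constant step forward-backward algorithm involving random maximal monotone operators. \emph{J. Convex Anal.}, 26:397--436, 2019.

\bibitem{BDM} V.~B\"ogelein, F.~Duzaar, and P.~Marcellini. Existence of evolutionary variational solutions via the calculus of variations. \emph{J. Differential Equations}, 256:3912--3942, 2014.

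\bibitem{BrezisU} H.~Br\'ezis. Probl\`emes unilat\'eraux. \emph{J. Math. Pures Appl.}, 51:1--168, 1972.

\bibitem{Brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{CM} P.~Cl\'ement and J.~Maas. A Trotter product formula for gradient flows in metric spaces. \emph{J. Evol. Equ.}, 11:405--427, 2011.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{DH} A.~Dom\'inguez Corella and M.~Hern\'andez. Mini-batch descent in semiflows. arXiv:2407.07556, 2024.

\bibitem{ES} M.~Eisenmann and T.~Stillfjord. A randomized operator splitting scheme inspired by stochastic optimization methods. arXiv:2210.05375, 2022.

\bibitem{FGR} A.~Faggionato, D.~Gabrielli, and M.~Ribezzi Crivellari. Averaging and large deviation principles for fully-coupled piecewise deterministic Markov processes and applications to molecular motors. \emph{Markov Process. Related Fields}, 16:497--548, 2010.

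\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{HS} F.~M. Hante and S.~Sager. Relaxation methods for mixed-integer optimal control of partial differential equations. \emph{Comput. Optim. Appl.}, 55:197--225, 2013. Numbering as in arXiv:1202.5479.

\bibitem{JLL} S.~Jin, L.~Li, and J.-G. Liu. Random batch methods (RBM) for interacting particle systems. \emph{J. Comput. Phys.}, 400:108877, 2020.

\bibitem{Kato} T.~Kato. Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups. In \emph{Topics in Functional Analysis}, pages 185--195. Academic Press, 1978.

\bibitem{KM} T.~Kato and K.~Masuda. Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. \emph{J. Math. Soc. Japan}, 30:169--178, 1978.

\bibitem{KoM} E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Math.}, 223:175--186, 2014.

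\bibitem{KoP} E.~Kopeck\'a and A.~Paszkiewicz. Strange products of projections. \emph{Israel J. Math.}, 219:271--286, 2017.

\bibitem{Kurtz} T.~G. Kurtz. A random Trotter product formula. \emph{Proc. Amer. Math. Soc.}, 35:147--154, 1972.

\bibitem{Landes} R.~Landes. On the existence of weak solutions for quasilinear parabolic initial-boundary value problems. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 89:217--237, 1981.

\bibitem{Latz} J.~Latz. Analysis of stochastic gradient descent in continuous time. \emph{Stat. Comput.}, 31:39, 2021.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Pasz} A.~Paszkiewicz. The Amemiya--Ando conjecture falls. arXiv:1203.3354, 2012.

\bibitem{PS} M.~A. Peletier and M.~C. Schlottke. Large-deviation principles of switching Markov processes via Hamilton--Jacobi equations. arXiv:1901.08478, 2019.

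\bibitem{Pischke} N.~Pischke. Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439, 2026.

\bibitem{PZ} S.~Plazotta and J.~Zinsl. High-frequency limit of non-autonomous gradient flows. arXiv:1601.04445, 2016.

\bibitem{VZ} D.~W.~M. Veldman and E.~Zuazua. A framework for randomized time-splitting in linear-quadratic optimal control. \emph{Numer. Math.}, 151:495--549, 2022.

\end{thebibliography}
\end{document}
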